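\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\aff}{aff}
\allowdisplaybreaks

\title{The frequency cost of privacy in optimality schemes for power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Secondary frequency control should allocate power optimally, regulate the frequency, and hide each participant's demand from an eavesdropper who reads every message. We quantify the conflict between these goals when the units share no secret keys and observe the grid only through frequency sensors with independent white noise. For lossless networks with a unit at every bus, we prove a lower bound on the mean-square frequency deviation of every sampled-data scheme that keeps marginal costs equal and satisfies Gaussian differential privacy. The scheme may be nonlinear, randomized and interactive, and the bound degrades continuously with the allocation error. For a single-frequency area with $N\ge5$ units, inertia $M$, damping $D$, sensor noise intensity $\sigma^2$ and privacy level $v$, the least mean-square deviation that can be guaranteed for all demand profiles under fast sampling is
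\[
\frac{Nv}{2M(D+N\sqrt v/\sigma)},
\]
up to a factor between $1-4/N$ and $1$. This value is attained by a linear time-invariant scheme in which each unit masks its demand with its own frequency reading. For white Gaussian demand, the corresponding bounds agree within a further factor of two.
\end{abstract}

\section{Introduction}

\textbf{Motivation and literature survey:}
Primal-dual schemes \cite{li,kasis17} restore the frequency of a power network and share the required power at least cost. They do so by feeding local demand into communicated signals, from which an eavesdropper can learn when appliances are used.

Kasis, Khan, Polycarpou and Timotheou \cite{source} asked whether privacy, optimality and stability can be obtained together. They also observed that the effect of privacy on the dynamic performance of the grid was unexplored. Their scheme perturbs each controller with a signal that is partly tied to the local frequency, and it converges to an optimal allocation. Privacy there means that the intercepted signals do not determine the prosumption. This guarantee is not quantitative. It also excludes the steady state when the eavesdropper sees all signals of a unit and knows that the perturbation vanishes.

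Differential privacy provides quantitative guarantees. Its cost has been computed for noise-adding architectures in filtering \cite{leny}, linear quadratic control \cite{yazdani}, load frequency control \cite{goyal} and economic dispatch \cite{lou}. Its conflicts with exact consensus and with tracking are studied in \cite{nozari} and \cite{kawano}. For a single client, an optimal privacy filter under an information-theoretic criterion is derived in \cite{tanaka}. When $N$ parties interact only through public messages, a private estimate of their sum has an error of order $\sqrt N$ \cite{beimel,chan}. Cryptographic protocols avoid this error against computationally bounded eavesdroppers \cite{bonawitz,ruan}.

These results do not settle the question for a power network, whose units are also coupled physically. The grid adds their injections and returns the result as a frequency, outside the intercepted links. Noisy observations of a common signal can be turned into secret keys \cite{maurer}, and keys can be turned into masks that cancel. Lower bounds for public protocols therefore do not apply, and an elaborate scheme might conceivably make privacy free.

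\textbf{Contribution:}
We show that it cannot, provided that the units share no prior secrets and that noisy frequency readings are their only measurements of the grid. The results are as follows.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:lower} bounds the frequency deviation and allocation error of \emph{every} private sampled-data scheme. It holds on any lossless network with a unit at each bus.
\item Theorem \ref{thm:upper} analyzes a linear scheme, called the \textit{Sensor-Masked scheme}. In a single area with worst-case demand and fast sampling, it meets the bound up to the factor $1-4/N$. Its variance is smaller, by a factor of up to two, than that of input perturbation with optimal feedback.
\item With integral action, the same scheme protects permanent transfers of demand over an infinite horizon on any linear network (Proposition \ref{prop:privacy}). No scheme with such protection converges to the exact optimum with a square-integrable frequency deviation (Corollary \ref{cor:steady}).
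\end{enumerate}

The lower bound comes from two opposing requirements. Privacy keeps each demand uncertain given the messages, so accurate balancing requires the data of different units to be dependent given the messages. Only the frequency can create this dependence, at a rate limited by its own mean square. A frequency that is too well regulated cannot carry the information that its regulation needs.

Two ingredients are adapted from earlier work: the accounting of dependence used in \cite{hekstra,csiszar}, and an inequality for characteristic functions \cite{zhang}. The scheme adds demand feedforward to gather-and-broadcast control \cite{dorfler}. The effect of sensor noise on secondary control is studied, without privacy, in \cite{flamme}, and unavoidable noise has been used for privacy elsewhere \cite{liu}. To our knowledge, the lower bound and the resulting optimality statement are new.

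\textbf{Paper structure:}
Section \ref{II} formulates the problem and Section \ref{III} examines input perturbation. Section \ref{IV} presents the lower bounds and Section \ref{V} the matching scheme. Section \ref{VI} concludes. All proofs are in the Appendix.

\textbf{Notation:}
The Euclidean norm is $|\cdot|$. Given a step $h>0$, a signal is \emph{sampled} if it has a constant value $f[i]$ on each interval $[ih,(i+1)h)$, called step $i$. Horizons $T$ are multiples of $h$, and $\norm{f}^2=\int_0^T|f|^2dt$. The Gaussian law with mean $a$ and variance $b$ is $\mathsf N(a,b)$. For probability laws $P$ and $Q$, the relative entropy is $\KL(P\|Q)$ and the Hellinger affinity is $\aff(P,Q)=\int\sqrt{dP\,dQ}$. All spaces are standard Borel and all maps are measurable.

\section{Problem Formulation}\label{II}

\subsection{Power network model}

A connected network with bus set $\mathcal N$ serves $N\ge5$ units. Unit $k$ is located at bus $j(k)$, and a fraction $\rho_j>0$ of the units is at bus $j$. Unit $k$ has an uncontrollable demand $p_k$ and a controllable output $g_k$, both sampled. We write $S=\sum_kp_k$ and $G=\sum_kg_k$. The swing equations are
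\begin{subequations}\label{swing}
\begin{align}
\dot\theta_j&=\omega_j,\\
M_j\dot\omega_j&=-D_j\omega_j+\!\!\sum_{k:\,j(k)=j}\!\!(g_k-p_k)-\sum_{j'}f_{jj'},
\end{align}
\end{subequations}
with $M_j,D_j>0$ and zero initial conditions. The flow $f_{jj'}$ is either $B_{jj'}\sin(\theta_j-\theta_{j'})$ or, in a \emph{linear network}, $B_{jj'}(\theta_j-\theta_{j'})$, where $B_{jj'}=B_{j'j}\ge0$. We count each bus frequency once per unit, so $\norm{\omega}^2$ means $\sum_k\norm{\omega_{j(k)}}^2$.

The effective inertia $M>0$ and damping $D>0$ are defined by
\begin{equation}\label{eff}
M^2=\sum_{j\in\mathcal N}M_j^2/\rho_j,\qquad D^2=\sum_{j\in\mathcal N}D_j^2/\rho_j .
\end{equation}
They are the total inertia and damping when $M_j$ and $D_j$ are proportional to $\rho_j$. A \emph{single area} is the case of one bus, where $M\dot\omega=-D\omega+G-S$. This is the usual aggregate model for load frequency control.

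\subsection{Control schemes}

Let $\bar\omega_j[i]$ be the average of $\omega_j$ over step $i$, with $\bar\omega_j[-1]=0$. At the start of step $i$, unit $k$ learns $p_k[i]$ and the reading
\begin{equation}\label{sensor}
y_k[i]=\bar\omega_{j(k)}[i-1]+\frac{\sigma}{\sqrt h}\,w_k[i].
\end{equation}
Here $\sigma>0$ and the $w_k[i]$ are independent with law $\mathsf N(0,1)$. Each unit also holds a random seed. The seeds are mutually independent, and seeds, sensor noise and demand are independent of one another. The \emph{private data} of a unit are its demand, readings and seed.

\begin{definition}\label{def:scheme}
In a \emph{scheme}, the units send a fixed finite sequence of messages at each step and then set their outputs. Each message and each output is a function of the earlier messages and of the private data available to that unit so far. The list $\Pi$ of all messages up to the horizon is the \emph{transcript}.
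\end{definition}

There is no restriction on memory, computation, message size or communication graph. In particular, the units may signal through the grid and extract keys from their readings.

\begin{Remark}
The generation and demand models of \cite{source} have a direct feedthrough and a stable inverse, which is why we let the units set their outputs directly. Droop action is part of the scheme and uses the readings \eqref{sensor}. The main change from \cite{source} is that frequency is not measured exactly.
\end{Remark}

\subsection{Prosumption cost and frequency performance}

Unit $k$ incurs the cost $\frac12q_kg_k^2$, with $q_k>0$. The cheapest way to supply a total $G$ is $g_k=\alpha_kG$, where $\alpha_k=q_k^{-1}/\sum_lq_l^{-1}$. The excess over this minimum cost is a constant multiple of $\sum_k(g_k-\alpha_kG)^2/\alpha_k$. We define the mean-square frequency deviation and the allocation error by
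\begin{subequations}\label{perf}
\begin{align}
W&=\limsup_{T\to\infty}\frac1{NT}\,\E\norm{\omega}^2,\\
\Gamma&=\limsup_{T\to\infty}\frac1T\,\E\sum_k\frac{\norm{g_k-\alpha_kG}^2}{\alpha_k}.
\end{align}
\end{subequations}
Any scheme in which all units respond optimally to a common price has $\Gamma=0$.

The demand is described by an intensity $\Lambda\in(0,\infty]$. For $\Lambda<\infty$, the $p_k[i]$ are independent with law $\mathsf N(0,\Lambda/h)$. The value $\Lambda=\infty$ denotes \emph{worst-case demand}: for each $T$, the expectations in \eqref{perf} are replaced by their suprema over all deterministic demand profiles.

\subsection{Eavesdropper and privacy definitions}

The eavesdropper knows the network, the scheme and the whole transcript, and has unlimited computing power. It is the intelligent eavesdropper of \cite{source}, placed at every unit at once. An aggregator that relays all messages is an example.

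\begin{definition}\label{def:privacy}
Two laws are \emph{$\mu$-indistinguishable} if one Markov kernel produces them from $\mathsf N(0,1)$ and $\mathsf N(\mu,1)$ respectively. For $v>0$, a scheme is \emph{$v$-private} if, on every horizon, the transcripts for any two demand profiles $p,p'$ with $\sum_kp_k=\sum_kp_k'$ are $\norm{p-p'}/\sqrt v$-indistinguishable.
\end{definition}

This is Gaussian differential privacy \cite{dong}, with a parameter proportional to the distance between the profiles. It asks for the protection that white noise of intensity $v$ would give. The total demand need not be hidden, only its origin. For example, moving an appliance of power $\Delta$ that runs for a time $\tau$ from one unit to another gives $\mu=\Delta\sqrt{2\tau/v}$.

\subsection{Problem statement}

\begin{problem}\label{problem}
Determine $W^\star(h)$, the infimum of $W$ over all $v$-private schemes with step $h$ and $\Gamma=0$. Find a stable scheme that attains it using local measurements.
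\end{problem}

The answer is expressed through
\begin{equation}\label{consts}
\frac1u=\frac1v+\frac1\Lambda,\quad
\kappa=\frac{D+N\sqrt u/\sigma}{M},\quad
W^\circ=\frac{Nu}{2M^2\kappa}.
\end{equation}
For worst-case demand, $u=v$.

\section{Input-Perturbation scheme}\label{III}

We first examine the standard design, in a single area and in the limit $h\to0$. This section serves only for comparison.

Without privacy, each unit announces $p_k$ and supplies $\alpha_kS$, which gives $W=\Gamma=0$. The usual way to obtain $v$-privacy is to add independent white noise of intensity $v$ to each announcement \cite{leny,yazdani}. The summed noise then acts as a disturbance, and $W=Nv/(2MD)$.

The units can also announce their readings and correct the dispatch by feedback from them. The infimum of $W$ over such feedback laws is the Kalman--Bucy error variance for $\omega$, namely
\begin{equation}\label{lqg}
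W_{\rm IP}=\frac{Nv}{M\big(D+\sqrt{D^2+N^2v/\sigma^2}\big)} .
\end{equation}
This optimizes one architecture. It says nothing about schemes that use the grid to correlate their masks.

\section{Limits of private schemes}\label{IV}

\subsection{Frequency deviation and estimation error}

The following inequality underlies both of our lower bounds. It limits how well a group of units can know the total demand.

\begin{proposition}\label{prop:master}
Fix a scheme, a horizon, sampled functions $\phi_1,\dots,\phi_n$ and $v,\Lambda\in(0,\infty)$, and let $u$ be as in \eqref{consts}. For $x\in\mathbb R^{N\times n}$, let $p_k=\sum_lx_{kl}\phi_l$ and $s_l=\sum_kx_{kl}$. Suppose that the transcripts for any $x,x'$ with the same sums $s_l$ are $|x-x'|/\sqrt v$-indistinguishable.

Let the $x_{kl}$ be independent with law $\mathsf N(0,\Lambda)$. Let $\hat s_1,\dots,\hat s_n$ be functions of the transcript and of the private data of $m$ fixed units, where $1\le m\le N-4$. Put $V=(N-m-3)u$. Then, for all $a_1,\dots,a_n>0$,
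\begin{equation}\label{master}
\frac{\E\norm{\omega}^2}{\sigma^2}+\sum_la_l\,\E(\hat s_l-s_l)^2\ge\sum_l\ln(1+a_lV).
\end{equation}
\end{proposition}

The inequality covers the whole horizon at once. It therefore accounts for keys that are generated at one time and used much later.

\subsection{The main lower bound}

\begin{theorem}\label{thm:lower}
Consider any network \eqref{swing} and any $\Lambda\in(0,\infty]$, and let $\kappa h<1$. For every integer $m$ with $1\le m\le N-4$, every $v$-private scheme satisfies
\begin{equation}\label{lower}
\Big(\sqrt W+\frac1D\sqrt{\frac\Gamma m}\Big)^2\ge\Big(1-\frac{m+3}N\Big)(1-\kappa h)\,W^\circ .
\end{equation}
In particular, $W^\star(h)\ge(1-4/N)(1-\kappa h)W^\circ$.
\end{theorem}

Theorem \ref{thm:lower} shows that privacy has to be paid for in frequency quality or in allocation error. The bound does not depend on the line parameters or on the communication graph.

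\begin{Remark}
A small allocation error does not change the constant. Let $N\to\infty$ with $M/N$, $D/N$, $u$, $\sigma$ and $h$ fixed, and let $\alpha_k=1/N$. Then $\Gamma/N^2$ is the mean-square allocation error of an average unit. If it tends to zero, the choice $m=\lceil\sqrt\Gamma\,\rceil+1$ in \eqref{lower} gives $W\ge(1-o(1))(1-\kappa h)W^\circ$.
\end{Remark}

\subsection{Optimality at steady state}

In \cite{source}, optimality is required only at steady state. The next result treats constant demand and places no condition on the transient allocation.

\begin{corollary}\label{cor:steady}
Consider constant demands $p_k\equiv x_k$. Suppose that, on every horizon, the transcripts for any $x,x'$ with equal totals are $|x-x'|/\sqrt{v_0}$-indistinguishable. Let the $x_k$ be independent with law $\mathsf N(0,\Lambda_0)$, and let $1/u_0=1/v_0+1/\Lambda_0$. If some unit has $\E(g_k/\alpha_k-S)^2\le\delta$ at a time before $T$, where $\delta>0$, then
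\[
\E\norm{\omega}^2\ge\sigma^2\Big(\ln\frac{(N-4)u_0}{\delta}-1\Big).
\]
\end{corollary}

Thus a scheme that protects the steady state and converges to the optimal allocation in mean square has $\E\int_0^\infty|\omega|^2dt=\infty$. In particular, its frequency cannot converge exponentially in mean square. This does not contradict \cite{source}, where sensors are exact and the privacy notion is weaker.

\section{Sensor-Masked scheme}\label{V}

\subsection{Sensor-Masked scheme}

Each unit applies a proportional-integral filter $C$ to its own readings and subtracts the result from its weighted demand:
\begin{subequations}\label{scheme}
\begin{align}
(Cy_k)[i]&=c\,y_k[i]+c_Ih\sum_{i'\le i}y_k[i'],\\
r_k&=\beta p_k-Cy_k,\\
g_k&=\alpha_k\sum_lr_l .
\end{align}
\end{subequations}
Here $\beta\ge0$, $c>0$ and $c_I\ge0$. Only the reports $r_k$ are communicated. Their sum can be formed over any connected communication graph, or by an untrusted aggregator.

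Marginal costs are equal at all times, and no artificial noise is added. The term $Cy_k$ has two roles. Its noise differs from unit to unit and hides the demand. Its signal closes a feedback loop through the grid, which suppresses the sum of the masks. In a single area, this loop leaves their differences unchanged.

\subsection{Privacy analysis}

\begin{proposition}\label{prop:privacy}
Consider \eqref{scheme} on a linear network. Let $\omega^d$ be the solution of \eqref{swing} with demand $d$ and zero outputs. On every horizon, the transcripts for $p$ and $p+d$ are $\mu$-indistinguishable with
\begin{equation}\label{mu}
\mu=\big(\beta\norm{C^{-1}d}+\norm{\omega^d}\big)/\sigma .
\end{equation}
In addition:
\begin{enumerate}[(i)]
\item $\norm{C^{-1}d}\le\norm{d}/c$.
\item Let $c_I>0$ and let $d$ be a permanent step of size $\Delta\in\mathbb R^N$ with zero sum. Then $\norm{C^{-1}d}^2\le|\Delta|^2/(2cc_I)$, and $\mu$ is bounded independently of the horizon.
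\item In a single area with $\sum_kd_k=0$, we have $\omega^d=0$. The guarantee \eqref{mu} then holds even if the eavesdropper also knows the exact frequency and the private data of all units with $d_k=0$.
\end{enumerate}
\end{proposition}

Part (ii) protects the steady state against an eavesdropper who sees every signal and knows the design. It is related to the observation in \cite{source} that integration makes an eavesdropper's errors accumulate. Here the accumulating errors come from the units' own sensors. Part (iii) shows that two honest units protect each other even when all the others collude.

\subsection{Optimality and stability analysis}

Let $z[i]=(h/N)\sum_k\sum_{i'<i}y_k[i']$ be the average of the integrators. We call the closed loop \emph{stable} if its unforced dynamics in the angle differences, the frequencies and, when $c_I>0$, the variable $z$ are exponentially stable.

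\begin{theorem}\label{thm:upper}
Consider a single area and any $\Lambda\in(0,\infty]$. Let $\beta=\sqrt{u/v}$, $c=\sqrt u/\sigma$ and $c_I\ge0$. Then \eqref{scheme} is $v$-private, has $\Gamma=0$, and is stable for all sufficiently small $h$. Moreover,
\begin{equation}\label{upper}
\lim_{h\to0}W=\frac{2}{1+\beta}\,W^\circ+\frac{c_I\sigma^2}{2M\kappa}.
\end{equation}
\end{theorem}

Integral action therefore protects the steady state, with some finite $\mu$, at an arbitrarily small extra cost. Taking $c_I=0$ and using Theorem \ref{thm:lower} gives our answer to Problem \ref{problem}.

\begin{corollary}\label{cor:sharp}
In a single area, every limit point of $W^\star(h)/W^\circ$ as $h\to0$ lies in the interval
\[
\Big[\,1-\frac4N,\ \frac{2}{1+\sqrt{u/v}}\,\Big].
\]
The right endpoint is below $2$, and it equals $1$ for worst-case demand.
\end{corollary}

In this setting, with worst-case demand, no use of nonlinearity, interaction or key extraction improves on \eqref{scheme} by more than a fraction $4/N$. The next result concerns networks with several buses.

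\begin{proposition}\label{prop:network}
Consider a linear network with $\sum_{k:\,j(k)=j}\alpha_k=\rho_j$ for all $j$.
\begin{enumerate}[(i)]
\item The scheme \eqref{scheme} is stable for all sufficiently small $h$.
\item Suppose also that $M_j=\rho_jM$, $D_j=\rho_jD$ and $\Lambda<\infty$. Take the gains of Theorem \ref{thm:upper}, fix a sufficiently small $h$, and multiply all susceptances by a factor that tends to infinity. After a reduction of $\beta$ that tends to zero, the scheme is $v$-private and $W$ tends to its single-area value.
\end{enumerate}
\end{proposition}

\subsection{Discussion}

When $N\sqrt v/\sigma\gg D$, the worst-case value $W^\circ$ is close to $\sigma\sqrt v/(2M)$, which is half of \eqref{lqg}. For the appliance example after Definition \ref{def:privacy}, the optimal trade-off in this regime, for large $N$, is
\[
W\mu\approx\frac{\sigma\Delta}{M}\sqrt{\frac\tau2}.
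\]
Halving the privacy loss then doubles the frequency variance. Better sensors and more inertia both make privacy cheaper.

The results have several limits. Pre-shared keys, untapped links, computational security and further physical measurements lie outside the model. The criterion $\Gamma$ charges for misallocating the total output but not for its fluctuation, and \eqref{scheme} passes sensor noise to that total. When $c_I>0$, the individual reports drift by design, although only their sum is dispatched. Finally, we have not determined the exact constant for $\Lambda<\infty$, for $\Gamma>0$, or for weakly coupled networks.

\section{Conclusion}\label{VI}

We have bounded the frequency performance of all private sampled-data optimality schemes whose units have noisy frequency sensors and no shared keys. The bound allows for every use of the grid as a hidden channel between these units. In a single area with worst-case demand and fast sampling, it is attained up to the factor $1-4/N$ by letting each unit mask its demand with its own frequency reading.

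\section*{Appendix}

We use the chain rule for relative entropy, data processing for $\KL$ and $\aff$, and two further standard facts \cite{polyanskiy}.
\begin{enumerate}[(F1)]
\item Among product laws $Q$, the quantity $\KL(P\|Q)$ is minimized by the product of the marginals of $P$.
\item For $f\ge0$, $\ \KL(P\|Q)+\E_Pf\ge-\ln\E_Qe^{-f}$.
\end{enumerate}
By data processing, $\mu$-indistinguishable laws have affinity at least $e^{-\mu^2/8}$.

\begin{lemma}\label{lem:dep}
Let the demands of different units be independent, and partition the units into groups. For each group $\gamma$, let $X_\gamma$ be a function of $\Pi$ and the private data of that group. Let $X=(X_\gamma)_\gamma$. Then
\[
\E\,\KL\Big(P_{X|\Pi}\,\Big\|\,\bigotimes_\gamma P_{X_\gamma|\Pi}\Big)\le\frac{\E\norm{\omega}^2}{2\sigma^2}.
\]
\end{lemma}

\emph{Proof:}
Assume that the right side is finite. Let $P$ be the law of all private data. Let $Q$ be the law with the same demands and seeds, in which the readings are independent $\mathsf N(0,\sigma^2/h)$ variables, independent of the rest. Under both laws, $\Pi$ and $X$ are the same functions of the private data.

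Given the demands, the seeds and the earlier readings, the averages $\bar\omega_j[i-1]$ are determined. The laws of the readings at step $i$ under $P$ and $Q$ then differ by a shift. The chain rule and Jensen's inequality give
\[
\KL(P\|Q)=\sum_{i,k}\frac{h\,\E\,\bar\omega_{j(k)}[i-1]^2}{2\sigma^2}\le\frac{\E\norm{\omega}^2}{2\sigma^2}.
\]

Under $Q$, the private data of the units are independent. Suppose that they are independent given the messages sent so far. The next message is a function of these messages and the data of one unit, so conditioning on it changes only that unit's factor. By induction, $Q_{X|\Pi}$ is a product law. By (F1), the left side of the lemma is at most $\E_P\KL(P_{X|\Pi}\|Q_{X|\Pi})$. This is at most $\KL(P\|Q)$ by the chain rule and data processing. \hfill$\blacksquare$

For a law $\nu$ on $\mathbb R$, let $\hat\nu$ be its characteristic function and $\nu^t$ its translate by $t$. Define
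\[
J(\nu)=\liminf_{t\to0}\frac{8\,(1-\aff(\nu^t,\nu))}{t^2},
\]
where $t$ runs through $1,\frac12,\frac13,\dots$. This is a form of Fisher information that requires no regularity. The next lemma is an inequality of \cite{zhang} in this form.

\begin{lemma}\label{lem:char}
If $J(\nu)<\infty$, then $J(\nu)>0$ and $|\hat\nu(\xi)|^2\le(1+\xi^2/J(\nu))^{-1}$ for all $\xi\in\mathbb R$.
\end{lemma}

\emph{Proof:}
Let $\psi(x)=e^{\mathrm i\xi x}-\hat\nu(\xi)$. By the Cauchy--Schwarz inequality,
\begin{multline*}
|\hat\nu(\xi)|\,|e^{\mathrm i\xi t}-1|=\Big|\int\psi\,d(\nu^t-\nu)\Big|\\
\le\sqrt{2-2\aff(\nu^t,\nu)}\,\big(\norm{\psi}_{L^2(\nu^t)}+\norm{\psi}_{L^2(\nu)}\big).
\end{multline*}
Both norms tend to $(1-|\hat\nu(\xi)|^2)^{1/2}$ as $t\to0$. Dividing by $t$ and taking the lower limit gives $\xi^2|\hat\nu(\xi)|^2\le J(\nu)(1-|\hat\nu(\xi)|^2)$. Since $\hat\nu$ is nonzero near the origin, both claims follow. \hfill$\blacksquare$

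\emph{Proof of Proposition \ref{prop:master}:}
Treat the $m$ units as one group, labelled $0$, and each remaining unit as its own group. Let $\mathcal O$ be the set of remaining units. For $k\in\mathcal O$, put $X_{kl}=x_{kl}$. Put $X_{0l}=\sum_{k\notin\mathcal O}x_{kl}-\hat s_l$. Then $\sum_\gamma X_{\gamma l}=s_l-\hat s_l$.

\emph{Step 1: separating the coordinates.}
Let $\nu_{\gamma l}$ be the law of $X_{\gamma l}$ given $\Pi$ and $X_{\gamma1},\dots,X_{\gamma,l-1}$. Let $\pi_l$ be the joint law of $(X_{\gamma l})_\gamma$ given $\Pi$ and the earlier coordinates of all groups. Lemma \ref{lem:dep} and the chain rule give
\[
\E\norm{\omega}^2/\sigma^2\ge2\sum_l\E\,\KL\Big(\pi_l\,\Big\|\,\bigotimes_\gamma\nu_{\gamma l}\Big).
\]
Apply (F2) with $f=\frac{a_l}2(\sum_\gamma X_{\gamma l})^2$. It follows that the left side of \eqref{master} is at least $-2\sum_l\E\ln I_l$, where $I_l$ is the integral of $e^{-f}$ under $\bigotimes_\gamma\nu_{\gamma l}$.

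\emph{Step 2: using privacy.}
Fix $l$ and $k\in\mathcal O$. Let $e\in\mathbb R^{N\times n}$ have entry $1$ at $(k,l)$, entries $-1/(N-1)$ in the rest of column $l$, and zeros elsewhere. Its columns sum to zero and $|e|^2=N/(N-1)$.

Let $\varphi$ be the density of $x$, and $P_x$ the law of $\Pi$ given $x$. The affinity between the laws of $(x+te,\Pi)$ and $(x,\Pi)$ is
\begin{multline*}
\int\sqrt{\varphi(x-te)\varphi(x)}\,\aff(P_{x-te},P_x)\,dx\\
\ge\exp\Big(-\frac{t^2|e|^2}{8\Lambda}-\frac{t^2|e|^2}{8v}\Big)\ge1-\frac{t^2|e|^2}{8u}.
\end{multline*}
Keeping only $\Pi$ and $x_{k1},\dots,x_{kl}$ does not decrease the affinity. The two resulting laws have the same marginal on $(\Pi,x_{k1},\dots,x_{k,l-1})$, so their affinity equals $\E\aff(\nu_{kl}^t,\nu_{kl})$. Fatou's lemma now gives
\begin{equation}\label{fisher}
\E\,J(\nu_{kl})\le\frac{N}{(N-1)u}.
\end{equation}

\emph{Step 3: bounding $I_l$.}
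Fix the laws $\nu_{\gamma l}$, and let $\bar J$ be the average of $J(\nu_{kl})$ over $k\in\mathcal O$. It is almost surely finite and positive. Let $\xi\sim\mathsf N(0,a_l)$, and let $\chi$ be an independent chi-square variable with $N-m$ degrees of freedom. Then
\begin{align*}
I_l&=\E_\xi\prod_\gamma\hat\nu_{\gamma l}(\xi)
\le\E_\xi\,(1+\xi^2/\bar J)^{-(N-m)/2}\\
&=\E_{\xi,\chi}\,e^{-\xi^2\chi/(2\bar J)}
=\E_\chi\,(1+a_l\chi/\bar J)^{-1/2}\\
&\le\big(1+a_l(N-m-2)/\bar J\big)^{-1/2}.
\end{align*}
The first inequality uses $|\hat\nu_{0l}|\le1$, Lemma \ref{lem:char} and the convexity of $J\mapsto\ln(1+\xi^2/J)$. The second uses $\E\chi^{-1}=1/(N-m-2)$ and the concavity of $y\mapsto(1+a/y)^{-1/2}$ for $a>0$.

By Jensen's inequality and \eqref{fisher},
\[
-2\,\E\ln I_l\ge\ln\Big(1+a_lu\,\frac{(N-m-2)(N-1)}N\Big).
\]
The fraction is at least $N-m-3$. Summing over $l$ proves \eqref{master}. \hfill$\blacksquare$

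\emph{Proof of Theorem \ref{thm:lower}:}
The worst-case values of $W$ and $\Gamma$ dominate their values for every finite $\Lambda$. It therefore suffices to treat $\Lambda<\infty$ and then let $\Lambda\to\infty$.

Write $W_T$ and $\Gamma_T$ for the quantities in \eqref{perf} before the limit is taken, and put
\[
Z_T=\big(\sqrt{W_T}+\sqrt{\Gamma_T/m}\,/D\big)^2.
\]
Let $A$ be the causal operator on $L^2[0,T]$ with transfer function $1/(Ms+D)$. Its norm is at most $1/D$.

\emph{Step 1: an estimate of the total demand.}
The flows cancel when \eqref{swing} is summed over the buses, so $G-S=\sum_j(M_j\dot\omega_j+D_j\omega_j)$. Hence
\[
A(G-S)=\sum_jH_j\sqrt{\rho_j}\,\omega_j,\quad H_j(s)=\frac{M_js+D_j}{\sqrt{\rho_j}\,(Ms+D)}.
\]
These filters are causal and stable. By \eqref{eff}, $\sum_j|H_j|^2=1$ on the imaginary axis. Therefore $\E\norm{A(G-S)}^2\le\E\sum_j\rho_j\norm{\omega_j}^2=TW_T$.

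Draw $m$ units independently with probabilities $\alpha_k$, and let $\hat S$ be the average of their signals $g_k/\alpha_k$. Averaged over the draw, $\E\norm{\hat S-G}^2$ equals $T\Gamma_T/m$. Fix a draw for which it is at most this value. If some units repeat, add others to obtain a group of exactly $m$. By Minkowski's inequality,
\begin{equation}\label{est}
\E\norm{A(\hat S-S)}^2\le TZ_T .
\end{equation}

\emph{Step 2: applying Proposition \ref{prop:master}.}
Let $R$ be the orthogonal projection onto the sampled functions. Choose an orthonormal basis $(\phi_l)$ of these functions that diagonalizes the form $\norm{Af}^2$, with eigenvalues $\lambda_l>0$. The coordinates of the demands in this basis are independent with law $\mathsf N(0,\Lambda)$, and $v$-privacy gives the hypothesis of Proposition \ref{prop:master}.

Take $\hat s_l=\langle\hat S,\phi_l\rangle$ and $a_l=a\lambda_l$, with $a>0$. Using \eqref{est} and $W_T\le Z_T$, we obtain
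\begin{equation}\label{det}
\Big(\frac N{\sigma^2}+a\Big)Z_T\ge\frac1T\ln\det(I+aVARA^*).
\end{equation}
Choose
\begin{gather*}
\kappa_0=D/M,\qquad b=\sqrt{NV}/(M\sigma),\\
\kappa_1=\kappa_0+b,\qquad a=M^2(\kappa_1^2-\kappa_0^2)/V .
\end{gather*}
Then $N/\sigma^2+a=2M^2b\kappa_1/V$ and $\kappa_1\le\kappa$.

\emph{Step 3: the determinant.}
The operator $M^2AA^*$ is the covariance of the process $dU=-\kappa_0U\,dt+dB$, $U(0)=0$, where $B$ is a standard Brownian motion. With $\eta=\kappa_1^2-\kappa_0^2$, the Gaussian determinant formula and the Feynman--Kac formula give
\[
\ln\det(I+aVAA^*)=-2\ln\E e^{-\eta\norm{U}^2/2}=\int_0^T\zeta\,dt,
\]
where $\dot\zeta=\eta-2\kappa_0\zeta-\zeta^2$ and $\zeta(0)=0$. This solution tends to $b$, so the integral is $bT+o(T)$.

It remains to account for $R$. For fixed $t$, the kernel $A_t(\tau)=M^{-1}e^{-\kappa_0(t-\tau)}\mathbf 1_{\tau\le t}$ takes values in $[0,1/M]$ and has total variation at most $2/M$. On each step, its squared $L^2$ distance from its mean is at most $h/4$ times its squared oscillation. Hence $\norm{(I-R)A_t}^2\le h/(2M^2)$, and
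\[
\operatorname{tr}\big(aVA(I-R)A^*\big)\le\eta hT/2\le b\kappa_1hT .
\]
For positive trace-class operators, $\ln\det(I+X+Y)\le\ln\det(I+X)+\operatorname{tr}Y$. The right side of \eqref{det} is therefore at least $b(1-\kappa_1h)-o(1)$. It follows that
\[
\liminf_{T\to\infty}Z_T\ge\frac{V(1-\kappa_1h)}{2M^2\kappa_1}\ge\frac{V}{Nu}(1-\kappa h)W^\circ,
\]
which implies \eqref{lower}. The last claim is the case $m=1$, $\Gamma=0$. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:steady}:}
Apply Proposition \ref{prop:master} with $v_0$ and $\Lambda_0$, taking $n=m=1$, $\phi_1\equiv1$ and $a_1=1/\delta$. Let $\hat s_1$ be the value of $g_k/\alpha_k$ at the given time. \hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:privacy}:}
The operator $C$ is triangular with a positive diagonal, so it is causally invertible. Compare a run with demand $p$ and noise $w$ to a run with demand $p+d$ and noise $w+w'$, where
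\[
w'_k[i]=\frac{\sqrt h}{\sigma}\Big(\beta(C^{-1}d_k)[i]-\bar\omega^d_{j(k)}[i-1]\Big).
\]
Suppose that the outputs agree before step $i$. By linearity, the frequencies differ by $\omega^d$ up to that time. The readings up to step $i$ then differ by $\beta C^{-1}d$, so the reports and outputs also agree at step $i$. By induction, the transcripts are equal.

The two transcript laws are thus images, under one map, of Gaussian vectors with identity covariance whose means differ by the deterministic vector $w'$. Since $|w'|\le\mu$, this proves \eqref{mu}.

For (i), note that $\sum_iy[i]\sum_{i'\le i}y[i']\ge0$. Hence $\langle y,Cy\rangle\ge c\norm{y}^2$.

For (ii), the value of $C^{-1}d$ at $i$ steps after the change is $\Delta c^i/(c+c_Ih)^{i+1}$. Therefore
\[
\norm{C^{-1}d}^2\le\frac{h|\Delta|^2}{(c+c_Ih)^2-c^2}\le\frac{|\Delta|^2}{2cc_I}.
\]
The linear network is exponentially stable in its angle differences and frequencies. A step with zero sum leaves its equilibrium frequency at zero, so $\omega^d$ decays exponentially.

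For (iii), the single-area equation depends only on the total demand, so $\omega^d=0$. The two runs then have the same frequency, and the same readings at every unit with $d_k=0$. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:upper}:}
Clearly $\Gamma=0$. Privacy follows from Proposition \ref{prop:privacy}, since $\beta/(c\sigma)=1/\sqrt v$.

Let $\omega_i=\omega(ih)$ and $Y_i=\sum_ky_k[i]$. On step $i$,
\[
G-S=-(1-\beta)S[i]-(c+c_Ih)Y_i-Nc_Iz[i].
\]
If $\Lambda=\infty$, then $\beta=1$ and the demand disappears from this equation. In that case all terms below that contain $\Lambda$ are omitted. Integrating over one step gives
\begin{align*}
\omega_{i+1}&=\omega_i+\tfrac{1-e^{-Dh/M}}{D}\,(G-S-D\omega_i),\\
Y_i&=N\omega_i-N\vartheta(\omega_i-\omega_{i-1})+\tfrac{\sigma}{\sqrt h}\textstyle\sum_kw_k[i],
\end{align*}
where $\vartheta\in[0,1]$ does not depend on $i$, and $\omega_{-1}=0$. Let $X_i=(\omega_i,z[i])$, omitting $z$ when $c_I=0$. Then
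\[
X_{i+1}=X_i+hF_hX_i+hE_h(X_i-X_{i-1})+\sqrt h\,K_h\xi_i .
\]
Here the $\xi_i$ are independent standard Gaussian vectors, $E_h=O(1)$, $F_h=F+O(h)$ and $K_h=K+O(h)$. The matrices $F$ and $K$ are the drift and noise coefficients of
\begin{align*}
M\,d\omega={}&-(D+Nc)\omega\,dt-Nc_Iz\,dt\\
&-c\sigma\sqrt N\,dB_1-(1-\beta)\sqrt{N\Lambda}\,dB_2,\\
dz={}&\omega\,dt+(\sigma/\sqrt N)\,dB_1,
\end{align*}
with independent Brownian motions $B_1,B_2$. The matrix $F$ is Hurwitz.

For small $h$, the equations $\Phi+\Psi=I+hF_h+hE_h$ and $\Psi\Phi=hE_h$ have a solution with $\Psi=O(h)$ and $\Phi=I+hF+O(h^2)$, by the contraction principle. The recursion then factors as
\[
X_{i+1}-\Phi X_i=\Psi(X_i-\Phi X_{i-1})+\sqrt h\,K_h\xi_i .
\]
Both $\Phi$ and $\Psi$ have spectral radius below one, which proves stability.

The right side equals $\sqrt hK\xi_i+O(h^{3/2})$ in root mean square, and the norms of the powers of $\Phi$ sum to $O(1/h)$. Hence $X_i$ is within $O(\sqrt h)$, uniformly in $i$, of the solution of $\tilde X_{i+1}=\Phi\tilde X_i+\sqrt hK\xi_i$. The stationary covariance of $\tilde X$ tends to that of the diffusion above. Between samples, $\omega$ lies between $\omega_i$ and $\omega_{i+1}$, which differ by $O(\sqrt h)$. So $W$ tends to the stationary value of $\E\omega^2$ for the diffusion.

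It\^o's formula for $\frac12M\omega^2+\frac12Nc_Iz^2$ gives
\[
(D+Nc)\,\E\omega^2=\frac{N\big(c^2\sigma^2+(1-\beta)^2\Lambda\big)}{2M}+\frac{c_I\sigma^2}2 .
\]
Finally, $D+Nc=M\kappa$, $c^2\sigma^2=u$ and $(1-\beta^2)\Lambda=u$. Thus $c^2\sigma^2+(1-\beta)^2\Lambda=2u/(1+\beta)$, which yields \eqref{upper}. \hfill$\blacksquare$

\emph{Proof of Proposition \ref{prop:network}:}
Let $L$ be the Laplacian of the susceptances, and let $\omega_c=\sum_j\rho_j\omega_j$.

(i) In the unforced continuous-time loop, bus $j$ receives $-\rho_jN(c\,\omega_c+c_Iz)$, and $\dot z=\omega_c$. The function
\[
\tfrac12\textstyle\sum_jM_j\omega_j^2+\tfrac12\theta^TL\theta+\tfrac12Nc_Iz^2
\]
has derivative $-\sum_jD_j\omega_j^2-Nc\,\omega_c^2$. If $\omega\equiv0$, then $L\theta+Nc_Iz\rho=0$. Summing the entries gives $c_Iz=0$, and then $L\theta=0$. By LaSalle's principle, the system matrix $F$ in the stated variables $X$ is Hurwitz.

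The sampled loop has one more state, $e_i=\bar\omega_c[i-1]-\omega_c(ih)$. It satisfies
\begin{align*}
X_{i+1}&=(I+hF+O(h^2))X_i+O(h)e_i,\\
e_{i+1}&=O(h)X_i+O(h)e_i .
\end{align*}
Let $F^TP+PF=-I$. Then $X^TPX+e^2$ decreases geometrically for small $h$.

(ii) We use the decomposition for proportional networks \cite{paganini}. Since $\sum_k\omega_{j(k)}=N\omega_c$, the variable $\omega_c$ follows the single-area closed loop exactly. The outputs enter the buses in proportion to $\rho$, so $\tilde\omega_j=\omega_j-\omega_c$ depends only on the demand. Its modes have transfer functions $s/(Ms^2+Ds+\lambda)$, where $\lambda$ ranges over the positive eigenvalues of $\operatorname{diag}(\rho)^{-1}L$.

On the imaginary axis, these functions are bounded by $1/D$. As $\lambda\to\infty$, they tend to zero uniformly on bounded intervals. The Fourier transform of a sampled signal at frequency $f$ has modulus equal to a periodic function times $|\sin(fh/2)/f|$. Hence the fraction of its energy at $|f|>f_0$ tends to zero as $f_0\to\infty$, uniformly over such signals. It follows that $\norm{\tilde\omega}\le\epsilon\norm{p}$ on every horizon, with $\epsilon\to0$ as the susceptances grow.

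If $d$ has zero sum, then $\norm{\omega^d}\le\epsilon\norm{d}$. By \eqref{mu}, replacing $\beta$ with $\beta-c\epsilon$ gives a $v$-private scheme once $\epsilon\le\beta/c$. Since $\norm{\omega}^2=N\norm{\omega_c}^2+\norm{\tilde\omega}^2$, its value of $W$ exceeds the single-area value for the same gains by at most $\epsilon^2\Lambda/h$. That value is continuous in $\beta$, which completes the proof. \hfill$\blacksquare$

\end{document}
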